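# Sharp Rates for Learning Interventions with a Tuned Gaussian Process

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well a Gaussian Process (GP) posterior predicts the benefit of an intervention when its kernel is learned from the same observational data. For one intervention and one fixed prior, Mueller et al. (2017) bound the error of a posterior quantile of this benefit by $\Psi^{1/(2d+2)}$, where $\Psi$ is a squared contraction rate. We treat the Automatic Relevance Determination (ARD) kernel, with all hyperparameters chosen by marginal likelihood. Up to logarithms, the bound improves to $\Psi^{1/(k+2)}$, simultaneously over all interventions on $k\le d$ covariates, with $\Psi$ taken at the best hyperparameters. For Lipschitz relationships this gives the rate $n^{-2/[(d+2)(k+2)]}$, whose exponent is exact when $d\ge2$. A local validation rule for the length-scales attains the minimax exponent instead, without knowledge of the smoothness.

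## 1 Introduction

A regression model that recommends interventions must be accurate wherever an optimizer might send an individual. Mueller, Reshef, Du and Jaakkola (2017) score a transformation $T$ of covariates $x\in[0,1]^d$ by the $\alpha$-quantile of the posterior gain $G_x(T)=f(T(x))-f(x)$. Their Theorem 1 compares this score with the true gain $G_x^*(T)=f^*(T(x))-f^*(x)$:

$$\mathbb E\big|F^{-1}_{G_x(T)}(\alpha)-G^*_x(T)\big|\le \frac C\alpha\Big(L+\frac1a\Big)\Psi_{f^*}(n)^{1/(2d+2)} .\tag{1}$$

Here $L$ is a Lipschitz constant and $a$ is a lower bound on the covariate density. The rate $\Psi_{f^*}(n)$ comes from the $L^2$ theory of van der Vaart and van Zanten (2011).

This bound leaves three gaps. It concerns one $T$ at a time, although the method optimizes over $T$. It concerns a fixed kernel, although the experiments learn a squared exponential kernel by marginal likelihood. It also assumes that every function supported by the prior is $L$-Lipschitz. A centered Gaussian increment is bounded only if it vanishes, so this last condition admits only priors on constant functions.

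We close these gaps for the kernel family used in those experiments. Our contributions are: (1) a bound that is uniform over interventions, allows learned hyperparameters, needs no Lipschitz condition on the prior, and has a larger exponent governed by the number of altered covariates, (2) the same bound for population interventions, (3) a matching lower bound, in which the method confidently recommends a harmful intervention, and (4) a tuning rule that is minimax up to logarithms for every anisotropic smoothness.

## 2 Related Work

Uniform error bounds are known for deterministically tuned kernels (Yang et al., 2017; Tuo and Zou, 2024; Dommel and Lakshmanan, 2025). The closest is due to Hou and Li (2026). They obtain the minimax power of $n$ in supremum norm for the isotropic Gaussian kernel, with a bandwidth computed from the known smoothness. Our Lemma 3(b) is an anisotropic form of their bias bound, and they too use polynomial estimates on design cells. Theorem 4 removes the need to know the smoothness and allows it to differ between covariates.

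Guarantees for learned hyperparameters mainly concern global losses. They cover hierarchical priors (van der Vaart and van Zanten, 2009; Bhattacharya et al., 2014) and marginal likelihood (Sniekers and van der Vaart, 2015; Rousseau and Szabó, 2017). Lemma 4 is an oracle inequality of this type, which we use as a tool. That global tuning can be locally suboptimal is known from Cai et al. (2007), Arbel et al. (2013) and Ročková and Rousseau (2021). Our lower bound adds a mechanism specific to ARD, in which the likelihood spends its resolution on a proxy covariate. We know of no earlier exact local exponent for this procedure.

Several techniques are borrowed. The weights are localized by the conjugation argument of Combes and Thomas (1973). The approximants in Lemma 3 follow Eberts and Steinwart (2013), and Lemma 5 uses a variant of the classical Steklov means. The validation rule draws on multiscale residual tests (Davies and Kovac, 2001) and on pairwise comparison of estimators (Goldenshluger and Lepski, 2009).

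## 3 Methods

We observe IID pairs with $y^{(i)}=f^*(x^{(i)})+\varepsilon^{(i)}$ and $x^{(i)}\in\mathcal C=[0,1]^d$. The working model has noise variance $\varsigma^2$ and prior $\mathrm{GP}(0,\varsigma^2k_\theta)$, where

$$k_\theta(x,x')=\tau\exp\Big[-\frac12\sum_{s=1}^d\frac{(x_s-x_s')^2}{l_s^2}\Big],\qquad\theta=(\tau,l_1,\dots,l_d).$$

Write $\mathcal H_\theta$ for the RKHS of $k_\theta$, $\|\cdot\|_\theta$ for its norm, and $\mu_\theta$ for the posterior mean. The number $N_\theta=\prod_s\max(1,1/l_s)$ measures the resolution of the kernel.

### 3.1 Error for Individuals

Let $0<\alpha\le1/2$ and $z_\alpha=-\Phi^{-1}(\alpha)\le\sqrt{2\log(1/\alpha)}$. The score of an intervention is

$$F^{-1}_{G_x(T)}(\alpha)=\mu_\theta(T(x))-\mu_\theta(x)-z_\alpha\,\mathrm{sd}\big(G_x(T)\big).\tag{2}$$

For $\mathcal I\subseteq\{1,\dots,d\}$, let $[x]_{\mathcal I}$ be the set of points of $\mathcal C$ that agree with $x$ outside $\mathcal I$. With $p_X$ the covariate density, we study

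$$\mathcal E_{\mathcal I}=\int\sup_{x',\,T(x')\in[x]_{\mathcal I}}\big|F^{-1}_{G_{x'}(T)}(\alpha)-G^*_{x'}(T)\big|\,p_X(x)\,dx .$$

When $\mathcal I$ contains every covariate, this is the supremum over all individuals and all interventions, and we call it $\mathcal E$.

These quantities control decisions. Suppose each individual receives the feasible intervention with the best score, and feasible interventions alter at most $k$ covariates. Then the average regret is at most $2\sum_{|\mathcal I|=k}\mathcal E_{\mathcal I}$.

### 3.2 Error for Populations

A population policy is scored by the $\alpha$-quantile of $G_n(T)=n^{-1}\sum_iG_{x^{(i)}}(T)$. Its true value is $G_X^*(T)=\int G^*_x(T)p_X(x)\,dx$. A covariate-fixing policy sets the covariates in $\mathcal I$ to constants.

## 4 Algorithms

Fix any $\tau_0,\kappa>0$ and let

$$\Theta_n=\big\{\theta:\ \tau_0\le\tau\le n^\kappa,\ \ \max_sl_s\le n^\kappa,\ \ N_\theta\le ne^{-\sqrt{\log n}}\big\}.$$

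The last constraint prevents the kernel from imitating white noise.

**Marginal likelihood.** Given a nonempty compact $\Theta\subseteq\Theta_n$, let $(\hat\theta,\hat\varsigma)$ maximize the marginal likelihood over $\Theta\times(0,\infty)$.

**Box validation.** Split a sample of size $2n$ into equal halves.

1. Fit $\mu_\theta$ on the first half, for each $\theta\in\Theta_n$ with $\tau=\tau_0$ and all $l_s\in\{1,\frac12,\frac14,\dots\}$.
2. For each dyadic box $R$ with sides at least $1/n$ that contains $\#R\ge1$ points of the second half, sum over those points to obtain
$$\Delta_R(\theta,\theta')=\sum_{x^{(i)}\in R}\big[(y^{(i)}-\mu_\theta(x^{(i)}))^2-(y^{(i)}-\mu_{\theta'}(x^{(i)}))^2\big].$$
3. Choose $\hat\theta$ to minimize
$$\mathrm{sc}(\theta)=\frac{N_\theta}n+\max_{\theta',R}\frac{\big(\Delta_R(\theta,\theta')-\log^3n\big)_+}{\#R}.$$
4. Return the first-half posterior at $\hat\theta$, with $\varsigma$ set by marginal likelihood.

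## 5 Theoretical Results

We assume throughout: **(A1)** $0<a\le p_X\le b$ on $\mathcal C$; **(A2)** the noise is IID $N(0,\sigma^2)$ and independent of the covariates; **(A3)** $f^*$ is $\beta$-Hölder for some $\beta\in(0,\infty]^d$.

Condition (A3) means that $f^*$ extends continuously to $\mathbb R^d$ with $|f^*|\le L$ and the following property. If $\beta_s<\infty$ and $j=\lceil\beta_s\rceil-1$, then $\partial_s^jf^*$ is Hölder in $x_s$ with exponent $\beta_s-j$ and constant $L$. If $\beta_s=\infty$, then $f^*$ does not depend on $x_s$. Put

$$D=\sum_{s=1}^d\frac1{\beta_s},\qquad D_{\mathcal I}=\sum_{s\in\mathcal I}\frac1{\beta_s},\qquad \Psi^\circ=\inf_{\theta\in\Theta}\ \inf_{g\in\mathcal H_\theta}\Big[\|f^*-g\|_\infty^2+\frac{\|g\|_\theta^2+N_\theta}n\Big].$$

We write $u\lesssim v$ if $u\le C(\log n)^Cv$ for all $n\ge C$, where $C$ depends only on $d,\beta,L,a,b,\sigma,\tau_0,\kappa$.

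**Theorem 1.** *Under marginal likelihood tuning, for every $\mathcal I$,*

$$\mathbb E\,\mathcal E_{\mathcal I}\lesssim(\Psi^\circ)^{1/(2+D_{\mathcal I})}+z_\alpha(\Psi^\circ)^{1/2}.\tag{3}$$

*For every $\theta\in\Theta$ we have $\Psi^\circ\lesssim\Psi_{f^*}(n)$, where the latter is the rate in (1) for the prior $\mathrm{GP}(0,\sigma^2k_\theta)$. If $\Theta=\Theta_n$, then $\Psi^\circ\lesssim n^{-2/(2+D)}$, and hence*

$$\mathbb E\,\mathcal E_{\mathcal I}\lesssim n^{-2/[(2+D)(2+D_{\mathcal I})]}+z_\alpha n^{-1/(2+D)}.$$

For Lipschitz $f^*$ and $|\mathcal I|=k$, the exponent $1/(2d+2)$ in (1) becomes $1/(k+2)$. The factor $1/\alpha$ becomes $z_\alpha$ and moves to a smaller term. If posterior draws were uniformly Lipschitz, this exponent would follow from a standard interpolation inequality. The difficulty is that nothing makes the fitted function Lipschitz, since the likelihood may select very short length-scales.

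**Theorem 2.** *Under the conditions of Theorem 1, let $T:\mathcal C\to\mathcal C$ be measurable and alter only covariates in $\mathcal I$. Then $\mathbb E|F^{-1}_{G_n(T)}(\alpha)-G^*_X(T)|$ satisfies the bound (3).*

The exponents in both theorems are exact.

**Theorem 3.** *Let $d\ge2$, $a<1<b$, $D_{\mathcal I}>0$ and $\Theta=\Theta_n$, and fix $\alpha$. Label the covariates so that $1\in\mathcal I$ and $\beta_1<\infty$. Let $T$ set every covariate in $\mathcal I$ to $3/4$. There are a sequence $t_n\gtrsim n^{-2/[(2+D)(2+D_{\mathcal I})]}$ and, for each large $n$, a pair $(f^*,p_X)$ satisfying (A1) and (A3), such that with probability tending to one under marginal likelihood tuning,*

$$F^{-1}_{G_x(T)}(\alpha)\ge t_n\quad\text{and}\quad G^*_x(T)\le-t_n\qquad\text{for all }x\in\mathcal C\text{ with }x_1\le\tfrac12 .$$

*On the same event, $F^{-1}_{G_n(T)}(\alpha)\ge t_n$ and $G_X^*(T)\le-t_n$.*

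Given a choice between $T$ and doing nothing, the method therefore selects $T$ and causes harm. The exponent is thus exact for regret as well. The next result shows that this loss comes from the tuning criterion and can be avoided with the same kernels.

**Theorem 4.** *Under box validation, for every $\beta\in(0,\infty]^d$,*

$$\mathbb E\,\mathcal E\lesssim(1+z_\alpha)\,n^{-1/(2+D)} .$$

The rule uses none of $\beta,L,a,b,\sigma$. For $D>0$, the exponent $1/(2+D)$ is minimax even for a single individual and intervention, by the classical two-point argument with one bump (cf. Stone, 1980). All proofs are in §S2.

## 6 Discussion

For Lipschitz relationships, (1) would give only $n^{-1/[(d+1)(d+2)]}$ even if $\Psi_{f^*}(n)$ took its minimax value. Up to logarithms, the worst-case uniform rate of marginal likelihood for $d\ge2$ is $n^{-2/(d+2)^2}$, and that of box validation is $n^{-1/(d+2)}$.

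The results have limits. They cover the squared exponential family and a global maximizer of the likelihood. The logarithmic factors are not optimized, so (3) is uninformative when $\Psi^\circ$ itself decays only logarithmically. The hard instances in Theorem 3 depend on $n$ and use an oscillating density, which (A1) permits. We do not determine the exact exponent for a fixed smooth density.

# Supplementary Material

## S1 Gaussian Process Regression

We often drop the subscript $\theta$, and a hat denotes evaluation at $\hat\theta$. A function is identified with its vector of values at the design points, so that $|\varphi|^2=\sum_i\varphi(x^{(i)})^2$. The same sum restricted to a set $R$ is $|\varphi|_R^2$.

Let $K$ be the Gram matrix of $k_\theta$, and define

$$H=K(I+K)^{-1},\quad w(x)=(I+K)^{-1}\big(k_\theta(x^{(i)},x)\big)_i,\quad S\varphi(x)=\sum_iw_i(x)\varphi(x^{(i)}).$$

Let $\nu_x=\delta_x-\sum_iw_i(x)\delta_{x^{(i)}}$. The posterior has mean $\mu=Sy$ and covariance $\varsigma^2v$, where $v(x,\cdot)=\int k_\theta(x',\cdot)\,d\nu_x(x')$. For $g\in\mathcal H_\theta$ we have $g(x)-Sg(x)=\langle g,v(x,\cdot)\rangle_\theta$. Also $v(x,x^{(i)})=w_i(x)$. Hence $v$ is the reproducing kernel for the squared norm $\|g\|_\theta^2+|g|^2$, and

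$$v(x,x)=\|v(x,\cdot)\|_\theta^2+|w(x)|^2=\sup\{g(x)^2:\|g\|_\theta^2+|g|^2\le1\}.\tag{S1}$$

The ridge identity is

$$A(\varphi):=\varphi^\top(I-H)\varphi=\min_{g\in\mathcal H_\theta}\big(|\varphi-g|^2+\|g\|_\theta^2\big),\tag{S2}$$

with minimizer $g=S\varphi$. In particular, $\sqrt{A(\cdot)}$ is a seminorm bounded by $|\cdot|$.

Put $Q=A(y)$ and $\Gamma=\log\det(I+K)$. The marginal likelihood is maximized in $\varsigma$ at $\varsigma^2=Q/n$, so its maximizer $\hat\theta$ minimizes $Qe^{\Gamma/n}$.

On $\mathbb R^d$ the RKHS norm is given by (Wendland, 2005, Theorem 10.12)

$$\|g\|_\theta^2=\frac{C_d}{\tau\prod_sl_s}\int|\mathcal Fg(\xi)|^2\exp\Big(\frac12\sum_sl_s^2\xi_s^2\Big)d\xi,\tag{S3}$$

where $\mathcal F$ is the Fourier transform.

## S2 Proofs

### Notation and Definitions

We write $\lambda=\log n$, take $n$ large, and let $c,C$ denote positive constants. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(n^{-B})$ for every $B$, uniformly in $\theta$, $f^*$ and $p_X$. For Theorems 1–3 we rescale so that $\sigma=1$, which leaves $\hat\theta$ unchanged. The norm $\|\cdot\|_\infty$ is taken over $\mathcal C$.

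Let $\varrho(x,x')=\max_s|x_s-x_s'|/l_s$ and $B_x=\{x'\in\mathcal C:\varrho(x,x')\le\lambda^3\}$.

The *cells* of $\theta$ are obtained by cutting axis $s$ into $\lceil1/l_s\rceil$ equal intervals. Each cell has volume between $2^{-d}/N$ and $1/N$. As $\theta$ ranges over $\Theta_n$, at most $n^{2d}$ different cells occur.

A *polynomial* always has degree less than $r=\lceil\lambda\rceil$. The space $\mathcal V_\theta$ consists of the functions that are polynomial on every cell, so $\dim\mathcal V_\theta\lesssim N$. On a box $R$, Markov's polynomial inequality states that

$$\|\partial_sP\|_{\infty,R}\le2r^2\|P\|_{\infty,R}/\mathrm{side}_s(R).\tag{S4}$$

Fix an integer $m\ge2$ that is at least every finite $\beta_s$. By (A3), the $m$th difference of $f^*$ with step $\delta$ along axis $s$ is at most $C|\delta|^{\beta_s}$, and it vanishes if $\beta_s=\infty$. We write $\omega(h)=\sum h_s^{\beta_s}$, summing over the components of $h$ with $\beta_s<\infty$.

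Let $\varpi$ be the average of the covariate law and the empirical measure. Let $\varpi_{\mathcal I}$ be obtained from $\varpi$ by replacing the coordinates in $\mathcal I$ with independent uniform ones. Define

$$\|\varphi\|_{\mathcal I}=\int\sup_{[x]_{\mathcal I}}|\varphi|\,d\varpi(x).$$

### Proof of Theorem 1

We use Lemmas 1–6 below, and work on the events of Lemmas 1 and 4.

By (S2) and Lemma 4, $\hat A(f^*)+\hat N\lesssim n\Psi^\circ$. By Lemmas 2(b) and 4, both $\|\hat S\varepsilon\|_\infty$ and the posterior standard deviation of each $f(x)$ are $\lesssim\sqrt{\Psi^\circ}$.

Taking $g=0$ shows that $1/n\le\Psi^\circ\le1+L^2$. Put $t=[\Psi^\circ/(1+L^2)]^{1/(2+D_{\mathcal I})}\le1$, and apply Lemma 6 with $h_s=t^{1/\beta_s}/(2m)$. This gives

$$\|\hat\mu-f^*\|_{\mathcal I}\lesssim t+\sqrt{\Psi^\circ/t^{D_{\mathcal I}}}\le Ct.\tag{S5}$$

By (2), $\mathcal E_{\mathcal I}\le4\|\hat\mu-f^*\|_{\mathcal I}+2z_\alpha\sup_x\mathrm{sd}(f(x))$, which is the required bound.

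Off these events we use $|w(x)|\le\tau\sqrt n$, $v(x,x)\le\tau$ and $\hat\varsigma\le|y|$. They give $\mathcal E_{\mathcal I}\le n^C(1+z_\alpha)(1+|y|)$. By Cauchy–Schwarz, the exceptional event contributes at most $(1+z_\alpha)\,\mathrm{negl}$ to the expectation. This proves (3).

Next we compare $\Psi^\circ$ with $\Psi_{f^*}(n)$. For the prior $\Pi=\mathrm{GP}(0,k_\theta)$, the concentration function is

$$\phi(\epsilon)=\inf_{\|g-f^*\|_\infty<\epsilon}\|g\|_\theta^2-\log\Pi(\|f\|_\infty<\epsilon).$$

Both cases in the definition of Mueller et al. give $\Psi_{f^*}(n)\ge\inf\{\epsilon^2:\phi(\epsilon)\le n\epsilon^2\}$. So it suffices to show that $\phi(\epsilon)\le n\epsilon^2$ implies $\Psi^\circ\lesssim\epsilon^2$.

This is trivial for $\epsilon\ge c$. For $\epsilon<c$, take a grid in $\mathcal C$ with spacings $\lambda l_s$. It has $J_0\ge N/\lambda^d$ points, and its Gram matrix is at least $(\tau_0/2)I$ because the off-diagonal entries are negligible. Bounding the Gaussian density gives $\Pi(\|f\|_\infty<\epsilon)\le(C\epsilon)^{J_0}\le e^{-J_0}$ when $c$ is small. Thus $N\lesssim n\epsilon^2$, and the first term of $\phi$ supplies a suitable $g$.

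Finally, let $\Theta=\Theta_n$ and $\epsilon=n^{-1/(2+D)}$. The choice $\tau=\tau_0$, $l_s=\epsilon^{1/\beta_s}$ lies in $\Theta_n$ and has $N=n\epsilon^2$. Lemma 3(a) then gives $\Psi^\circ\lesssim\epsilon^2$. ∎

**Lemma 1 (design).** *Outside an event of negligible probability, the following hold.*

*(a) Every box $R\subseteq\mathcal C$ satisfies $\frac12an\,\mathrm{vol}(R)-\lambda^2\le\#R\le2bn\,\mathrm{vol}(R)+\lambda^2$.*

*(b) For every cell $R$ of every $\theta\in\Theta_n$ and every polynomial $P$,*
$$\|P\|_{\infty,R}^2\lesssim N\int_RP^2dx\qquad\text{and}\qquad\|P\|_{\infty,R}^2\lesssim\frac Nn|P|_R^2 .$$

*(c) For the same $R$ and $P$, every $\mathcal I$, and $f\in\{0,f^*\}$,*
$$n\int_R(f-P)^2dx\lesssim|f-P|_R^2+1,\qquad\int_R(f-P)^2d\varpi_{\mathcal I}\lesssim\int_R(f-P)^2dx+\frac1n .$$

*Proof.* For IID variables $\xi_i\in[0,C]$, Bernstein's inequality gives

$$\tfrac12n\,\mathbb E\xi_1-u\le\sum_i\xi_i\le2n\,\mathbb E\xi_1+u\quad\text{with probability at least }1-2e^{-cu}.\tag{S6}$$

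For (a), apply this with $u=\lambda^2/2$ to the boxes with corners in $n^{-2}\mathbb Z^d$. Then sandwich a general box between two such boxes.

By (S4), $|P|\ge\frac12\|P\|_{\infty,R}$ on a sub-box whose sides are $1/(4dr^2)$ times those of $R$. Its volume is $\gtrsim1/N\ge e^{\sqrt\lambda}/n$, so by (a) it contains $\gtrsim n/N$ points. This proves (b).

For (c), suppose first that $\|P\|_{\infty,R}\ge4L$. Then $|f-P|\le2\|P\|_{\infty,R}$ on $R$, and $|f-P|\ge\|P\|_{\infty,R}/4$ on the sub-box. Part (a) gives $\varpi_{\mathcal I}(R)\lesssim1/N$, and both claims follow.

The remaining polynomials have a $1/n$-net in $\|\cdot\|_{\infty,R}$ of size at most $(Cn)^{r^d}$. For each cell and each net element, apply (S6) with $u=\lambda^{d+2}$ to

$$\xi_i=\int\big[\mathbf 1_R(f-P)^2\big]\big(x_{\mathcal I},x^{(i)}_{\mathcal I^c}\big)\,dx_{\mathcal I}.$$

The mean of $\xi_i$ lies between $a$ and $b$ times $\int_R(f-P)^2dx$. The case $\mathcal I=\emptyset$ gives the first claim, and general $\mathcal I$ gives the second. Passing to the net changes each sum by $O(1)$. ∎

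**Lemma 2 (smoother).** *On the event of Lemma 1, for all $\theta\in\Theta_n$ and $x\in\mathcal C$:*

*(a) Every $g\in\mathcal H_\theta$ is within $\mathrm{negl}\cdot\|g\|_\theta$ of $\mathcal V_\theta$ in supremum norm.*

*(b) $v(x,x)\lesssim N/n$.*

*(c) The weight $w_i(x)$ is negligible unless $x^{(i)}\in B_x$. Moreover $\sum_i|w_i(x)|\lesssim1$, and*
$$|S\varphi(x)|^2\lesssim\frac Nn|\varphi|^2_{B_x}+\mathrm{negl}\cdot\|\varphi\|_\infty^2 .$$

*(d) $N\lesssim\Gamma-\operatorname{tr}H\le\Gamma\lesssim N$.*

*Proof.* (a) Let $\xi\sim N(0,I_d)$. Along a direction $u$ with $|u_s|\le l_s$, the reproducing property gives

$$|\partial_u^rg|^2\le\|g\|_\theta^2\,\tau\,\mathbb E\Big(\sum_su_s\xi_s/l_s\Big)^{2r}\le\|g\|_\theta^2\,\tau(2d)^rr!.$$

The Taylor remainder on a cell is therefore at most $\|g\|_\theta\sqrt{\tau(2d)^r/r!}$. This is $\mathrm{negl}\cdot\|g\|_\theta$.

(b) Combine (S1), part (a) and Lemma 1(b).

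(c) Fix a coordinate $s$ and $\eta=\pm1/\lambda$. Let $u^{(i)}$ have coordinates $(x^{(i)}_{s'}-x_{s'})/l_{s'}$. Put

$$\tilde w_i=e^{\eta u^{(i)}_s}w_i(x),\qquad\tilde K_{ij}=K_{ij}\,e^{\eta(u_s^{(i)}-u_s^{(j)})}.$$

Then $(I+\tilde K)\tilde w=\tilde k$, where $\tilde k_i=\tau\exp(-|u^{(i)}|^2/2+\eta u_s^{(i)})\le2\tau$. Completing the square in the Gaussian kernel gives

$$\tilde w^\top\tilde K\tilde w=\tau e^{\eta^2/2}\,\mathbb E\Big[\cos(\eta\xi_s)\Big|\sum_j\tilde w_je^{\mathrm i\xi\cdot u^{(j)}}\Big|^2\Big]\ge-2\tau n|\tilde w|^2\Pr(|\xi_s|>\lambda)\ge-\tfrac12|\tilde w|^2 .$$

Hence $\frac12|\tilde w|^2\le|\tilde w|\,|\tilde k|$, so $|\tilde w|\le4\tau\sqrt n$. Varying $s$ and the sign of $\eta$ yields

$$|w_i(x)|\le4\tau\sqrt n\,e^{-\varrho(x,x^{(i)})/\lambda}.$$

This is negligible outside $B_x$. The other claims follow from Cauchy–Schwarz, $|w(x)|^2\le v(x,x)$ and $\#B_x\lesssim n/N$.

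(d) Let $u\in\mathbb R^n$ be a unit vector orthogonal to the value vectors of $\mathcal V_\theta$. By (a), $u^\top Ku=\sup_{\|g\|_\theta\le1}(u^\top g)^2$ is negligible. So all but $\dim\mathcal V_\theta$ eigenvalues of $K$ are negligible. The others are at most $n\tau$, which gives $\Gamma\lesssim N$.

For the lower bound, choose a maximal set of design points with pairwise $\varrho$-distances greater than $\lambda$. The balls of radius $\lambda$ around them cover the design, and each holds $\lesssim n/N$ points. The set therefore has $\gtrsim N$ elements. Its Gram matrix is at least $(\tau_0/2)I$, so by interlacing $K$ has $\gtrsim N$ eigenvalues of size at least $\tau_0/2$. An eigenvalue $q$ contributes $\log(1+q)-q/(1+q)$ to $\Gamma-\operatorname{tr}H$, and this function is nonnegative and strictly increasing. ∎

**Lemma 3 (approximation).** *Let $\theta\in\Theta_n$ have all $l_s\le1$.*

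*(a) Some $g$ satisfies $\|g\|_\theta^2\lesssim N$ and $\|g-f^*\|_\infty\le C\omega(l)+\mathrm{negl}$.*

*(b) On the event of Lemma 1, $\|Sf^*-f^*\|_\infty\lesssim\omega(l)+\sqrt{N/n}$.*

*(c) If $f(x)=c_1x_1+c_2\cos(2\pi x_d/l_d)$ with $|c_1|,|c_2|\le C$, then some $g$ satisfies $\|g\|_\theta^2\lesssim N$ and $\|g-f\|_\infty\le\mathrm{negl}$.*

*Proof.* Let $\mathcal G=\mathcal G_1\cdots\mathcal G_d$, where

$$\mathcal G_s\varphi(x)=\sum_{j=1}^m(-1)^{j-1}\binom mj\,\mathbb E\,\varphi(x+jl_s\xi\,\mathbf e_s),\qquad\xi\sim N(0,1).$$

The Fourier multiplier of $\mathcal G$ is bounded by $C\exp(-\frac12\sum_sl_s^2\xi_s^2)$. By (S3), $\|\mathcal G\varphi\|_\theta^2\le CN\int\varphi^2$. Up to sign, $\mathcal G_sf^*-f^*$ is an average of $m$th differences. Each $\mathcal G_s$ is bounded in supremum norm, so telescoping gives $|\mathcal Gf^*-f^*|\le C\omega(l)$.

For a box $B$, let $B^+\subset\mathbb R^d$ be its $\varrho$-neighborhood of radius $\lambda$, and put $g=\mathcal G(f^*\mathbf 1_{B^+})$. Then $|g|\le C$ and $\|g\|_\theta^2\le CN\,\mathrm{vol}(B^+)$. By the Gaussian tail bound, $|g-f^*|\le C\omega(l)+\mathrm{negl}$ on $B$. Taking $B=\mathcal C$ proves (a).

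Taking $B=B_x$ gives $\|g\|_\theta\lesssim1$. Then (b) follows from Lemma 2(b,c) and

$$|f^*-Sf^*|(x)\le|f^*-g|(x)+|S(f^*-g)(x)|+\|g\|_\theta\sqrt{v(x,x)} .$$

For (c), use the same construction with $m=1$ and $B=\mathcal C$. That operator preserves $x_1$ and multiplies the cosine by $e^{-2\pi^2}$, so we apply it to $c_1x_1+e^{2\pi^2}c_2\cos(2\pi x_d/l_d)$. ∎

**Lemma 4 (noise and selection).** *Outside a further event of negligible probability, $Q\le Cn$ and $\|S\varepsilon\|_\infty\lesssim\sqrt{N/n}$ for all $\theta\in\Theta_n$. Moreover, the marginal likelihood maximizer satisfies, for every $\theta\in\Theta$,*

$$\hat A(f^*)\le(1+3/\lambda)A_\theta(f^*)+\lambda^CN_\theta,\qquad\hat N\lesssim A_\theta(f^*)+N_\theta .$$

*Proof.* Write $A=A(f^*)$ and condition on the design. We claim that, for all $\theta$ and $x$,

$$\big||\varepsilon|^2-n\big|\le2\lambda\sqrt n,\qquad|\varepsilon^\top(I-H)f^*|\le\lambda(\sqrt A+1),$$

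$$|\varepsilon^\top H\varepsilon-\operatorname{tr}H|\le\lambda^2(\sqrt{\operatorname{tr}H}+1),\qquad|S\varepsilon(x)|\le\lambda(|w(x)|+1/n).$$

For fixed $(\theta,x)$, each bound holds with half its right side except with probability $Ce^{-c\lambda^2}$. For the linear forms this is the Gaussian tail bound, using $|(I-H)f^*|^2\le A$. For the quadratic forms it is the inequality of Laurent and Massart (2000): if $0\preceq H\preceq I$, then $|\varepsilon^\top H\varepsilon-\operatorname{tr}H|\le2\sqrt{u\operatorname{tr}H}+2u$ with probability at least $1-2e^{-u}$. Since $H$ and $w(x)$ are $n^C$-Lipschitz in $(\theta,x)$, a net of polynomial size proves the claim. Lemma 2(b) now gives the bound on $S\varepsilon$.

Expand

$$Q=|\varepsilon|^2+A+2\varepsilon^\top(I-H)f^*-\varepsilon^\top H\varepsilon .$$

We have $0\le A\le nL^2$ and $\operatorname{tr}H\le\Gamma\lesssim ne^{-\sqrt\lambda}$. Hence $(1-\delta)n\le Q\le Cn$ for all $\theta$, with $\delta\lesssim e^{-\sqrt\lambda}$.

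Because $\hat\theta$ minimizes $Qe^{\Gamma/n}$ and $\Gamma=o(n)$,

$$\hat Q+(1-\delta)\hat\Gamma\le Q_\theta+C\Gamma_\theta .$$

Insert the expansion on both sides, drop $-\varepsilon^\top H_\theta\varepsilon\le0$ on the right, and use $2\lambda\sqrt A\le A/\lambda+\lambda^3$. We obtain

$$(1-1/\lambda)\hat A+\big[\hat\Gamma-\operatorname{tr}\hat H-\delta\hat\Gamma-\lambda^2\hat\Gamma^{1/2}\big]\le(1+1/\lambda)A_\theta+C\Gamma_\theta+C\lambda^3 .$$

By Lemma 2(d), the bracket is at least $\lambda^{-C}\hat N-\lambda^{C'}$, and $\Gamma_\theta\lesssim N_\theta$. Both conclusions follow. ∎

The next operator smooths a function at a prescribed scale, without leaving the cube or the RKHS. Fix $\mathcal I$ and $h_s\in(0,1/(2m)]$ for $s\in\mathcal I$, and put $\bar h=\prod_{s\in\mathcal I}h_s$. For $j\in\{1,\dots,m\}^{\mathcal I}$ and $z\in[0,1]^{\mathcal I}$, let $U_{j,z}$ replace $x_s$ by $x_s+j_sh_s(z_s-x_s)$ for each $s\in\mathcal I$. Define

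$$M\varphi(x)=\sum_jc_j\int\varphi(U_{j,z}x)\,dz,\qquad c_j=\prod_{s\in\mathcal I}(-1)^{j_s-1}\binom m{j_s}.$$

**Lemma 5 (averaging).**

*(a) $\|Mf^*-f^*\|_\infty\le C\omega(h)$, and $M$ preserves linear functions.*

*(b) The map $U_{j,z}$ sends $\mathcal C$ into $\mathcal C$, moves $x_s$ by at most $mh_s$, and does not increase $\varrho$-distances. For uniform $z$, the $\mathcal I$-coordinates of $U_{j,z}x$ have density at most $1/\bar h$.*

*(c) For every $\theta$, $\|g\circ U_{j,z}\|_\theta\le2^{d/2}\|g\|_\theta$. Hence $\|Mg\|_\theta\le C\|g\|_\theta$.*

*Proof.* The operator $M$ is a product of one-coordinate operators. Each is bounded in supremum norm and differs from the identity by an average of $m$th differences with step at most $h_s$. Telescoping proves (a). Part (b) follows from the definition.

For (c), the map $U_{j,z}$ scales coordinate $s\in\mathcal I$ by $\gamma_s=1-j_sh_s\in[\frac12,1]$ and then translates. A change of variables in (S3) produces a factor $\prod_s\gamma_s^{-1}\le2^d$. It also replaces $l_s$ in the exponential by the smaller number $\gamma_sl_s$. ∎

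**Lemma 6 (from global fit to local accuracy).** *On the event of Lemma 1, for every $\theta\in\Theta_n$ and every $\mathcal I,h$ as above,*

$$\|f^*-Sf^*\|_{\mathcal I}\lesssim\omega(h)+\sqrt{\frac{A(f^*)+N}{n\bar h}} .$$

*The same bound holds, without the term $\omega(h)$, for a linear function with coefficients bounded by $C$.*

*Proof.* Let $f$ be the function in question, and let $\omega$ be $\omega(h)$ or $0$ accordingly. Put $g=Sf$ and $\delta^2=(A(f)+N)/(n\bar h)$. By (S2), $|f-g|^2+\|g\|_\theta^2=A(f)\le Cn$. Define

$$E(x)^2=\frac1{\bar h}\int(f-g)^2(x'_{\mathcal I},x_{\mathcal I^c})\,dx'_{\mathcal I},$$

which depends only on $x_{\mathcal I^c}$.

By Lemma 2(a), we may treat $g$ and $Mg$ as piecewise polynomials at negligible cost. A linear $f$ can be absorbed into the polynomial in Lemma 1(c). Summing that lemma over the cells gives

$$\int E^2dx+\int E^2d\varpi\lesssim\delta^2 .$$

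Put $\varphi=f-Mg$. Lemma 5(a,b) and Cauchy–Schwarz give $|\varphi|\le C(\omega+E)$ on $\mathcal C$. We bound the three terms in

$$f-Sf=\varphi-S\varphi+(Mg-SMg).$$

*First term.* The pointwise bound gives $\|\varphi\|_{\mathcal I}\lesssim\omega+\delta$.

*Second term.* Define $\varrho'$ and $N'$ like $\varrho$ and $N$, using only the coordinates outside $\mathcal I$. Lemma 1(a) gives, for every $x'$,

$$\varpi\{x:\varrho'(x,x')\le3\lambda^3\}\lesssim1/N'.\tag{S7}$$

There are $\lesssim1$ cells meeting $B_x$, and they lie within $\varrho$-distance $2\lambda^3$ of $x$. Apply Lemma 2(c), and then the second bound of Lemma 1(c) with $\mathcal I=\emptyset$ on each of these cells. We obtain

$$|S\varphi(x)|^2\lesssim N\!\!\int_{\varrho(x,x')\le2\lambda^3}\!\!\varphi^2dx'+\frac Nn\lesssim\omega^2+\frac Nn+N'\!\!\int_{\varrho'(x,x')\le2\lambda^3}\!\!E(x')^2dx',$$

where the integrals run over $x'\in\mathcal C$. The right side does not depend on $x_{\mathcal I}$. Integrating it against $\varpi$, with Fubini's theorem and (S7), yields $\|S\varphi\|_{\mathcal I}\lesssim\omega+\delta$.

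*Third term.* Let $\psi=Mg-SMg$, which is continuous. Draw $Z_{\mathcal I^c}$ from $\varpi$, and choose $Z_{\mathcal I}$ measurably to maximize $|\psi|$. Let $\iota$ be the sign of $\psi(Z)$, and let $z$ be independent and uniform. Then

$$\|\psi\|_{\mathcal I}=\sum_jc_j\big\langle g,\mathbb E[\iota\chi_j]\big\rangle_\theta,\qquad\chi_j=\int k_\theta(\cdot,U_{j,z}x')\,d\nu_Z(x').$$

For any $g'\in\mathcal H_\theta$ we have $\langle g',\chi_j\rangle_\theta=\langle g'\circ U_{j,z},v(Z,\cdot)\rangle_\theta$. Lemma 5(c), (S1) and Lemma 2(b) therefore give $\|\chi_j\|_\theta^2\lesssim N/n$.

Let $\chi_j'$ be built from an independent copy $(Z',z')$. Up to negligible mass, $\nu_Z$ is supported on $B_Z$, and its total variation is $\lesssim1$. Since the maps $U$ do not increase distances, $\langle\chi_j,\chi_j'\rangle_\theta$ is negligible unless

$$\varrho(U_{j,z}Z,\,U_{j,z'}Z')\le3\lambda^3 .$$

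By (S7), the coordinates outside $\mathcal I$ meet this condition with probability $\lesssim1/N'$. Given $Z,Z',z'$, Lemma 5(b) shows that those in $\mathcal I$ meet it with probability $\lesssim N'/(N\bar h)$. Hence

$$\|\mathbb E[\iota\chi_j]\|_\theta^2\le\mathbb E|\langle\chi_j,\chi_j'\rangle_\theta|\lesssim\frac Nn\cdot\frac1{N\bar h}=\frac1{n\bar h}.$$

As $\|g\|_\theta^2\le A(f)$, we conclude that $\|\psi\|_{\mathcal I}\lesssim\delta$. ∎

### Proof of Theorem 2

The empirical measure is at most $2\varpi$. So the posterior mean of $G_n(T)$ is within $4\|\hat\mu-f^*\|_{\mathcal I}$ of $n^{-1}\sum_iG^*_{x^{(i)}}(T)$. The posterior standard deviation of $G_n(T)$ is at most $2\sup_x\mathrm{sd}(f(x))$. Both are controlled by (S5) and the other estimates in the proof of Theorem 1, including the estimate on the exceptional event. Finally,

$$\mathbb E\Big|n^{-1}\sum_iG^*_{x^{(i)}}(T)-G_X^*(T)\Big|\le\frac{2L}{\sqrt n}\le2L\sqrt{\Psi^\circ}.\qquad∎$$

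### Proof of Theorem 3

The relationship will contain a faint wave that is slightly too costly to resolve. The density will make a cheaper oscillation in $x_d$ correlate with this wave. The likelihood then spends its resolution on $x_d$, and misses a narrow dip in $x_1$.

*Construction.* Let $\Lambda=\lambda^J$ for a large constant $J$. The constants in $\lesssim$ below do not depend on $J$, once $n$ is large in terms of $J$. Let $\mathcal R=\{s:\beta_s<\infty\}$, and set

$$u=(n\Lambda)^{-1/(2+D)},\qquad\Xi=nu^2=u^{-D}/\Lambda,\qquad t=(u^2/\lambda)^{1/(2+D_{\mathcal I})}.$$

Both $1/\Xi$ and $u/t$ are polynomially small in $n$. With $\Omega_s=\lceil u^{-1/\beta_s}\rceil$ and $\Omega_0=\lceil\Xi/\Lambda\rceil$, define

$$W(x)=\prod_{s\in\mathcal R}\cos(2\pi\Omega_sx_s),\qquad V(x)=\cos(2\pi\Omega_0x_d),\qquad p_X=1+\eta VW,$$

where $\eta=\min(1-a,b-1)$. Integrating over $x_1$ shows that $p_X$ is a density and that $\mathbb EX_1=1/2$. If $d\in\mathcal R$, then $\Omega_0/\Omega_d\to\infty$, because $D\ge1/\beta_1+1/\beta_d$.

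Let $\zeta$ be smooth and supported on $[-1,1]$, with $0\le\zeta\le\zeta(0)=1$. Put $f^*=f_{\rm lin}+f_{\rm wave}-f_{\rm dip}$, where

$$f_{\rm lin}=c_0tx_1,\qquad f_{\rm wave}=c_0uW,\qquad f_{\rm dip}=c_0t\prod_{s\in\mathcal I\cap\mathcal R}\zeta\Big(\frac{x_s-3/4}{t^{1/\beta_s}}\Big).$$

Cut off $f_{\rm lin}$ smoothly outside $0\le x_1\le1$. By scaling, (A3) holds for a small constant $c_0\le1$.

We work on the events of Lemmas 1 and 4. There $|f_{\rm wave}|^2\le\Xi$, and

$$|f_{\rm dip}|^2\le Ct^2(nt^{D_{\mathcal I}}+\lambda^2)=o(\Xi).$$

*Step 1: the proxy improves the fit.* Let $\gamma=\int VWp_X=\eta2^{-|\mathcal R|-1}$. Then $\int(W-\gamma V)^2p_X\le\int W^2p_X-\gamma^2$. By Hoeffding's inequality, with probability tending to one,

$$|W-\gamma V|^2\le|W|^2-n\gamma^2/2 .$$

Take $\theta_1$ with $\tau=\tau_0$ and $l=(1,\dots,1,1/\Omega_0)$. Apply Lemma 3(c) to $f_{\rm lin}+c_0u\gamma V$, and use the resulting $g$ in (S2). This gives

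$$A_{\theta_1}(f^*)\le|f_{\rm wave}|^2-c\,\Xi+o(\Xi)+\lambda^C\Xi/\Lambda .$$

For $J$ large, Lemma 4 now yields

$$\hat A(f^*)\le|f_{\rm wave}|^2-c\,\Xi/2,\qquad\hat N\lesssim\Xi .\tag{S8}$$

*Step 2: the proxy is selected.* We show that $\hat l_d\le\Lambda/\Omega_0$. Let $q=\lceil\Lambda^{1/(2d)}\rceil$, and cut every cell of every $\theta\in\Theta_n$ into $q^d$ congruent boxes $R'$. There are polynomially many such boxes, and each has $n\,\mathrm{vol}(R')\ge e^{\sqrt\lambda}/(2q)^d$. By Bernstein's inequality, with probability tending to one, all of them satisfy

$$\Big|\sum_{x^{(i)}\in R'}W(x^{(i)})-n\int_{R'}Wp_X\Big|\le\frac{n\,\mathrm{vol}(R')}q .$$

Suppose that $\hat l_d>\Lambda/\Omega_0$. By (S8),

$$\prod_{s\in\mathcal R}\Omega_s\min(\hat l_s,1)\ge u^{-D}/\hat N\gtrsim\Lambda .$$

For $J$ large, some $s\in\mathcal R$ therefore has $\Omega_s\min(\hat l_s,1)\gtrsim\Lambda^{1/d}$. For a box $R'$ of $\hat\theta$, integrating over this coordinate first gives

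$$\Big|\int_{R'}W\Big|\lesssim q\Lambda^{-1/d}\,\mathrm{vol}(R').$$

As a function of $x_d$, the product $VW^2$ is a combination of at most three cosines, with frequencies at least $\Omega_0/2$. Integrating over $x_d$ first gives

$$\Big|\int_{R'}VW^2\Big|\le Cq\Lambda^{-1}\,\mathrm{vol}(R').$$

Since $Wp_X=W+\eta VW^2$, it follows that $|\sum_{R'}W|\lesssim n\,\mathrm{vol}(R')/q$.

Now let $P\in\mathcal V_{\hat\theta}$ and let $R$ be a cell. By (S4), $P$ oscillates by $\lesssim\|P\|_{\infty,R}/q$ on each $R'\subset R$. Lemma 1(a,b) then gives

$$\Big|\sum_RWP\Big|\lesssim\frac n{q\hat N}\|P\|_{\infty,R}\lesssim\frac1q\sqrt{\frac n{\hat N}}\,|P|_R .$$

Summing over cells with Cauchy–Schwarz yields $|W^\top P|\lesssim\sqrt n\,|P|/q$. Thus, for $J$ large and uniformly in $P$,

$$|f_{\rm wave}-P|^2\ge|f_{\rm wave}|^2-\lambda^C\Xi/q^2=|f_{\rm wave}|^2-o(\Xi).$$

By Lemma 2(a), we may take $P$ within a negligible distance of $\hat Sf^*-f_{\rm lin}$. Since $|f_{\rm dip}|^2=o(\Xi)$,

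$$\hat A(f^*)\ge|f^*-\hat Sf^*|^2\ge|f_{\rm wave}|^2-o(\Xi).$$

This contradicts (S8), so $\hat l_d\le\Lambda/\Omega_0$.

*Step 3: the dip is missed.* Step 2 and (S8) give $\max(1,1/\hat l_1)\le\hat N\hat l_d\lesssim\Lambda^2$. The support of $f_{\rm dip}$ has width $2t^{1/\beta_1}$ in $x_1$. Its intersection with $B_x$ is therefore a box of volume $\lesssim t^{1/\beta_1}\Lambda^2/\hat N$. By Lemmas 1(a) and 2(c),

$$\|\hat Sf_{\rm dip}\|_\infty^2\lesssim t^2\big(t^{1/\beta_1}\Lambda^2+\hat N/n\big).$$

The bracket is polynomially small, so $\|\hat Sf_{\rm dip}\|_\infty=o(t)$.

By Lemmas 2 and 4, the quantities $\|\hat Sf_{\rm wave}\|_\infty$ and $\|\hat S\varepsilon\|_\infty$ and all posterior standard deviations are $\lesssim u$. Also

$$\hat A(f_{\rm lin})^{1/2}\le\hat A(f^*)^{1/2}+|f_{\rm wave}|+|f_{\rm dip}|\le C\sqrt\Xi .$$

Lemma 6, with all coordinates and $h_s=1/(2m)$, then gives $\|\hat Sf_{\rm lin}-f_{\rm lin}\|_\infty\lesssim u$. Consequently $\hat\mu=f_{\rm lin}+o(t)$ uniformly.

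For $x_1\le1/2$ we have $f_{\rm dip}(x)=0$ and $f_{\rm dip}(T(x))=c_0t$. Hence

$$F^{-1}_{G_x(T)}(\alpha)=c_0t\big(\tfrac34-x_1\big)+o(t),\qquad G^*_x(T)=-c_0t\big(\tfrac14+x_1\big)+o(t).$$

The sample mean of $x_1$ tends to $1/2$ in probability, and $\mathbb Ef_{\rm dip}(X)=o(t)$. So the population score is $c_0t/4+o(t)$, while $G_X^*(T)=-3c_0t/4+o(t)$. The theorem holds with $t_n=c_0t/5$. ∎

### Proof of Theorem 4

Let $\epsilon=n^{-1/(2+D)}$ and $e_\theta=\mu_\theta-f^*$. Work on the event of Lemma 1 for both halves, and on the noise event of Lemma 4 for the first half. Lemmas 2(c) and 4 give $\|e_\theta\|_\infty\lesssim1$ for every candidate.

Let $\theta^*$ be a candidate with each $l_s$ within a factor $2$ of $\epsilon^{1/\beta_s}$. Then $N_{\theta^*}\le Cn\epsilon^2$, and Lemmas 3(b) and 4 give $\|e_{\theta^*}\|_\infty\lesssim\epsilon$.

Condition on the first half. From now on, $|\cdot|_R$ and $\#R$ refer to the second half. There are polynomially many triples $(\theta,\theta',R)$. By the Gaussian tail bound and a rescaled form of (S6), outside an event of negligible probability all of them satisfy

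$$\Big|\sum_R\varepsilon\,(e_\theta-e_{\theta'})\Big|\le\sigma\lambda\,|e_\theta-e_{\theta'}|_R,\qquad n\int_Re_\theta^2\,dx\lesssim|e_\theta|_R^2+1 .$$

Since $\Delta_R(\theta,\theta')=|e_\theta|_R^2-|e_{\theta'}|_R^2-2\sum_R\varepsilon\,(e_\theta-e_{\theta'})$, we obtain

$$\tfrac12|e_\theta|_R^2-\tfrac32|e_{\theta'}|_R^2-C\lambda^2\le\Delta_R(\theta,\theta')\le\tfrac32|e_\theta|_R^2+C\lambda^2 .$$

The upper inequality gives $\mathrm{sc}(\hat\theta)\le\mathrm{sc}(\theta^*)\lesssim\epsilon^2$. In particular, $\hat N\lesssim n\epsilon^2$. The lower inequality, with $\theta=\hat\theta$ and $\theta'=\theta^*$, gives $|\hat e|_R^2\lesssim\epsilon^2\#R+1$. Therefore

$$\frac1{\mathrm{vol}(R)}\int_R\hat e^{\,2}\,dx\lesssim\epsilon^2+\frac1{n\,\mathrm{vol}(R)}\tag{S9}$$

for every dyadic box with sides at least $1/n$.

Take the operator $M$ with all coordinates, and with dyadic $h_s\le1/(2m)$ within a constant factor of $\epsilon^{1/\beta_s}$. Then $\bar h\ge c/(n\epsilon^2)$. For each $x$, the points $U_{j,z}x$ lie in a bounded number of dyadic boxes with sides $h_s$. Lemma 5(b) and (S9) give $\|M\hat e\|_\infty\lesssim\epsilon$. With Lemma 5(a), this yields

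$$\|M\hat\mu-f^*\|_\infty\lesssim\epsilon .$$

The cells of $\hat\theta$ are dyadic and have volume $1/\hat N\gtrsim1/(n\epsilon^2)$. By (S9) and the last display, $\hat\mu-M\hat\mu$ has mean square $\lesssim\epsilon^2$ on each of them. By Lemma 5(c) and (S2), this function lies in $\mathcal H_{\hat\theta}$ and has norm at most $C\sqrt n$. Lemmas 2(a) and 1(b) then give $\|\hat\mu-M\hat\mu\|_\infty\lesssim\epsilon$.

Thus $\|\hat\mu-f^*\|_\infty\lesssim\epsilon$. Every posterior standard deviation is $\lesssim\sqrt{\hat N/n}\lesssim\epsilon$, so (2) gives $\mathcal E\lesssim(1+z_\alpha)\epsilon$. The exceptional event is handled as in the proof of Theorem 1. ∎
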